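# Private Counting in the Worst Case: Near-Optimal Accuracy Takes 3 log log log log(1/δ) Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffled model of differential privacy (DP), Ghazi, Kumar, Manurangsi and Pagh showed that bits can be summed almost as accurately as by the central Discrete Laplace mechanism, with each user sending $1+o(1)$ bits in expectation. In their protocol a few users send far more than this. We ask how long the longest transmission must be, and determine the answer up to an additive constant. For $(\varepsilon,\delta)$-DP and sufficiently many users, it is
$$3\log_2\log_2\big(\varepsilon^{-1}\ln\ln(1/\delta)\big)\pm O(1)\ \text{ bits}.$$
Our protocol sends at most three messages per user and keeps the expected cost at $1+o(1)$ bits. Our lower bound holds for arbitrary analyzers. It shows that with a constant number of bits fewer, no protocol is much more accurate than Randomized Response.

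## 1 Introduction

The shuffled model [BEM+17, CSU+19, EFM+19] aims to provide the accuracy of central differential privacy [DMNS06] without a trusted curator. Users send messages through an anonymous channel, and the resulting multiset must be private. Every message has to be anonymized, so communication is one of the main costs.

**Binary Summation.** The most basic task is to add up $n$ private bits. The central benchmark is the Discrete Laplace mechanism [GRS12], whose mean squared error (MSE) is $\Theta(1/\varepsilon^2)$. Shuffled Randomized Response uses one bit per user and has MSE $O(\log(1/\delta)/\varepsilon^2)$ [CSU+19]. The Correlated Distributed Mechanism of Ghazi, Kumar, Manurangsi and Pagh [GKMP20] comes arbitrarily close to the benchmark with $1+o(1)$ bits per user in expectation. Its overhead was reduced in [GKM+21].

**Worst-Case Communication.** These two protocols are cheap on average because a few random users transmit all of the noise, and there is no bound on what those users send. The maximum is the relevant cost whenever transmissions are padded to a common length to hide who is sending noise. This leads to our question:

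> *For near-central accuracy, how many bits must the busiest user send?*

Take $\varepsilon$ constant and $\delta=1/\mathrm{poly}(n)$. The best published bound we know of is $O(\log n)$, from split-and-mix protocols [IKOS06, BBGN20, GMPV20].

**Lower Bounds.** Single-message protocols need MSE $\Omega(\log n)$ in this regime [GKMP20], and Shvets [Shv26] characterized their limiting risk at fixed $(\varepsilon,\delta)$. For *pure* DP, accurate counting needs $\Omega_\varepsilon(\sqrt{\log n})$ bits in the worst case [GGK+20]. The gap between expected and worst-case cost for pure DP is discussed in [GKM23]. To our knowledge, nothing has ruled out central accuracy with $O(1)$ bits when $\delta>0$.

### 1.1 Main Results

In an *$(m,K)$-protocol*, every user always sends at most $m$ messages from an alphabet of at most $K$ letters, where $K\ge2$. As in [GGK+20], its *cost* is $m\log_2K$ bits. Throughout, we assume $0<\varepsilon\le1$ and $0<\delta\le\min\{\varepsilon^2,\delta_0\}$ for a small absolute constant $\delta_0$. We write
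$$L=\ln(1/\delta),\qquad H=\log_2(\varepsilon^{-1}\ln L).$$
All implied constants are absolute.

**Theorem 1 (Three-Message Protocol).** *There is a constant $C$ such that the following holds for all $\gamma\in(0,1/2)$ and $n\ge Q:=(L/(\gamma\varepsilon))^C$. There is an $(\varepsilon,\delta)$-DP $(3,K)$-protocol for binary summation with $K=O(H+\gamma^{-2})$, MSE at most $(1+\gamma)\operatorname{Var}(\mathrm{DLap}(\varepsilon))$, and expected communication at most $1+Q/n$ bits per user.*

*For every $K\ge2$, the same privacy, accuracy and expected communication are also achieved by an $(m,K)$-protocol with $m\le\gamma^{-3}2^{O(1+H/K)}$.*

This trade-off between $m$ and $K$ is necessary, even for much weaker accuracy.

**Theorem 2 (Lower Bound).** *Let $n\ge L/\varepsilon^2$. Every $(\varepsilon,\delta)$-DP $(m,K)$-protocol for binary summation with MSE at most $L^{0.99}/\varepsilon^2$ has $K\log(m+1)=\Omega(H)$. If $m\le2$, then $\log K=\Omega(H)$.*

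**Corollary 3 (Worst-Case Communication).** *Let $n\ge(L/\varepsilon)^{C'}$ for a large enough constant $C'$. For every target MSE between $(1+H^{-1/2})\operatorname{Var}(\mathrm{DLap}(\varepsilon))$ and $L^{0.99}/\varepsilon^2$, the least cost of an $(\varepsilon,\delta)$-DP protocol meeting the target is $3\log_2H\pm O(1)$.*

For constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$, this is $3\log_2\log\log\log n\pm O(1)$ bits. Almost all of the improvement from Randomized Response to the central model takes place within a window of $O(1)$ bits. The leading constant remains 3 if messages have variable length (Remark 17).

Call an analyzer *summing* if it outputs a constant plus a real weight for each message received. The analyzers of [GKMP20, GKM+21] and of Theorem 1 are summing. For such analyzers and constant $\varepsilon$, a third message is needed however long the messages are.

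**Theorem 4 (Two Messages).** *Let $n\ge L/\varepsilon^2$. An $(\varepsilon,\delta)$-DP protocol with at most two messages per user, a countable alphabet and a summing analyzer has MSE $\Omega(L/\varepsilon)$.*

These results are asymptotic, and we have not optimized the constants.

### 1.2 Overview of Techniques

**Noise with Few Jump Sizes.** Discrete Laplace noise is a sum of Poisson numbers of jumps of every integer size. We show that, outside a short range around $1/\varepsilon$, the powers of two suffice. For constant $\varepsilon$, the four logarithms then arise as follows.

1. The noise needs an exponential tail only out to distance about $L=\ln(1/\delta)$.
2. Jumps of size at most $W=O(\log L)$ can sustain such a tail.
3. There are $O(\log W)$ powers of two up to $W$.
4. Naming one of them takes about $\log_2\log W$ bits.

**Flooding within Three Messages.** As in [GKMP20, GKM+21], extra messages that cancel out hide everything except the noisy sum. We borrow the use of zero-sum triples from [GKM+21]. Sending a triple together with the input would take four messages, so our triples sum to the sender's input instead. The flood then depends on the data. We show that the users holding the majority bit supply enough of it on their own. A similar restriction to the majority appears in [GGK+20].

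**Linearizing the Analyzer.** For single-message protocols, summing analyzers are optimal on i.i.d. inputs [BBGN19], and the lower bound of [GKMP20] relies on this. We prove an approximate version for any number of messages. If linear regression of the input on the messages performs badly, its residuals give a fractional way to change the true sum without changing the shuffled view. We round this to an integral change that no analyzer can detect. The same argument bounds every residual by a determinant. Noise with bounded jumps has light tails, which group privacy forbids unless the variance is large.

### 1.3 Organization

Section 2 fixes notation. Sections 3 and 4 establish Theorem 1, and Section 5 gives the lower bounds. Section 6 lists open questions. Deferred proofs are in Appendices A and B.

## 2 Preliminaries

We write $X\approx_{\varepsilon,\delta}X'$ if $\Pr[X\in\mathcal E]\le e^\varepsilon\Pr[X'\in\mathcal E]+\delta$ for every event $\mathcal E$, and likewise with $X$ and $X'$ exchanged. The inequality extends to expectations of $[0,1]$-valued functions. The relation is preserved by post-processing and by mixtures with common weights. Chaining $O(1)$ such relations with $\varepsilon=O(1)$ adds the $\varepsilon$'s and multiplies $\delta$ by $O(1)$.

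The distribution $\mathrm{DLap}(\varepsilon)$ has mass proportional to $e^{-\varepsilon|k|}$ at $k\in\mathbb Z$. Its variance is $1/(2\sinh^2(\varepsilon/2))=\Theta(1/\varepsilon^2)$. We write $k^{\underline j}=k(k-1)\cdots(k-j+1)$.

**Shuffled Model.** All users apply the same randomizer, with independent private coins, to their bits $x_i$. Each obtains a multiset of letters. We identify multisets with count vectors and write $[y]$ for the unit vector of the letter $y$. The *view* is the sum of the users' vectors, and the analyzer is any function of it. The MSE is the maximum over inputs of the expected squared error.

A protocol is $(\varepsilon,\delta)$-DP if the views on any two inputs differing in one bit satisfy $\approx_{\varepsilon,\delta}$. For inputs $\mathbf x,\mathbf x'$ differing in $k$ bits, iteration gives *group privacy*:
$$\Pr\nolimits_{\mathbf x'}[\mathcal E]\le e^{\varepsilon k}\big(\Pr\nolimits_{\mathbf x}[\mathcal E]+\delta/\varepsilon\big).\tag{1}$$

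## 3 The Dyadic Poisson Noise

Fix $\eta\in(0,0.01]$ and let $T=\lceil L+14/\varepsilon\rceil$. Define three powers of two:

- $D$ is the largest one that is at most $\max\{1,\eta/\varepsilon\}$;
- $U$ is the smallest one that is at least $1/(\eta\varepsilon)$;
- $W$ is the smallest one with $W\ge U$ and $e^{\varepsilon W/4}\ge TW$.

Put $R=U/D$. Then $\eta/2\le\varepsilon D\le1$ and $2\le R\le4/\eta^2$. Also
$$W=O\big(\varepsilon^{-1}(\eta^{-1}+\ln(L/\varepsilon))\big)=O(4^H/\eta).\tag{2}$$

**Definition 5.** The *dyadic Poisson noise* is $G=\sum_{v\in\mathcal V}vN_v$, with independent $N_v\sim\mathrm{Poi}(\lambda_v)$ and the following jump sizes and rates.

| Range | Jump sizes $v\in\mathcal V$ | Rate $\lambda_v$ |
|---|---|---|
| fine | powers of two, $1\le v<D$ | $1/(\varepsilon v)$ |
| middle | $v=iD$, $1\le i<R$ | $e^{-\varepsilon v}/i$ |
| coarse | powers of two, $U\le v\le W$ | $e^{-\varepsilon v/4}$ |

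By (2), $|\mathcal V|=O(H+\eta^{-2})$. The middle range imitates a geometric distribution and carries nearly all of the variance. The fine range fills the gaps in its support, and the coarse range extends its tail. Harrison and Manurangsi [HM25] also combine scales and fill gaps with finer noise, in order to reduce the error at large $\varepsilon$.

**Theorem 6.** *Let $G'$ be an independent copy of $G$, and let $Z=G-G'$. Then:*

1. *$\sum_v\lambda_v\le4/\varepsilon$;*
2. *$\operatorname{Var}(Z)\le(1+O(\eta))\operatorname{Var}(\mathrm{DLap}(\varepsilon))$;*
3. *$Z\approx_{(1+5\eta)\varepsilon,\,\delta}Z+1$.*

**Proof Overview.** Call a random variable $Y$ on $\mathbb Z_{\ge0}$ *$\rho$-flat* if $\Pr[Y=k]\ge\rho\Pr[Y=k-1]$ for $1\le k\le TW$. Privacy follows once $G$ is $e^{-(1+5\eta)\varepsilon}$-flat. We prove this from the largest scale downwards, using the next lemma.

**Lemma 7 (Change of Scale).** *Let $Y$ be $\sigma$-flat with $\sigma>0$, and let all summands below be independent.*

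*(a) $2Y+\mathrm{Poi}(\lambda)$ is $\sqrt\sigma\,(1-e^{-\lambda/\sqrt\sigma})$-flat.*

*(b) If $\rho>0$ and $\theta:=\rho^R/\sigma<1$, then $RY+\sum_{i=1}^{R-1}i\cdot\mathrm{Poi}(\rho^i/i)$ is $\rho(1-\theta)$-flat.*

## 4 Bounded Correlated Mechanisms

Our letters are nonzero integers, and we set $[0]=0$. The *value* of a vector $u$ is $\sum_yy\,u_y$. The *plain* output on input $b$ is $b[1]$: nothing if $b=0$, and the letter $1$ if $b=1$.

**Definition 8.** An *$m$-encoding* consists of an alphabet $\mathcal Y\ni1$ and families $\mathcal F_0,\mathcal F_1$. The family $\mathcal F_b$ contains $O(W)$ multisets, including $b[1]$, each with at most $m$ letters and value $b$. A *$b$-move* is a vector $\pm(\tau-b[1])$ with $\tau\in\mathcal F_b$. We require:

- (Jumps) For $x\in\{0,1\}$ and $v\in\mathcal V$, each of $x\pm v$ is the value of a multiset of at most $m$ letters.
- (Generation) For $b\in\{0,1\}$ and $y\in\mathcal Y$, the vector $[y]-y[1]$ is a sum of at most $6W$ $b$-moves.

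**Lemma 9.** *There is a $3$-encoding with at most $4|\mathcal V|$ letters. For every $K\ge2$, there is an $m$-encoding with at most $\min\{K,2W\}$ letters and $m\le2R\,W^{1/\lfloor K/2\rfloor}$.*

Fix one of these encodings and set
$$\Delta=24mW(2T+1),\qquad F=144\Big(\frac{\Delta}{\eta\varepsilon}\Big)^2\ln\frac{2(|\mathcal F_0|+|\mathcal F_1|)}{\delta}.$$
Both are polynomial in $L/(\eta\varepsilon)$. In this section, $n$ is at least a sufficiently large fixed power of $L/(\eta\varepsilon)$. In particular, $F|\mathcal F_b|\le n/2$.

> **Algorithm 1: Randomizer$(x)$.**
> 1. Sample $z$, equal to each of $v$ and $-v$ with probability $\lambda_v/(n-1)$ for every $v\in\mathcal V$, and equal to $0$ otherwise.
> 2. If $z\ne0$, send a fixed multiset of at most $m$ letters with value $x+z$.
> 3. If $z=0$, send one member of $\mathcal F_x$. Each non-plain member has probability $F/n$, and the plain one has the remaining probability.

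> **Algorithm 2: Analyzer.** Return the sum of all messages.

**Accuracy and Communication Complexity.** The messages of user $i$ always have value $x_i+z_i$. This gives the following.

**Observation 10.** *The estimate is unbiased, with variance $\frac n{n-1}\operatorname{Var}(Z)$. Every user sends at most $m$ messages, and sends the plain output except with probability $O(FW/n)$.*

**Privacy.**

**Theorem 11.** *The protocol is $((1+8\eta)\varepsilon,O(\delta))$-DP.*

**Proof Overview.** We follow the plan of [GKMP20] and condition on the noisy sum, which is private by Theorem 6. Two typical choices of inputs and jumps with the same noisy sum contribute vectors whose difference is short and has value zero. By (Generation), this difference can be absorbed by a small shift in the flood counts of the majority.

### 4.1 Near-Central Accuracy

*Proof of Theorem 1.* Let $\eta$ be a small constant times $\gamma$. Run the protocol with $\varepsilon/(1+8\eta)$ in place of $\varepsilon$, and with a small constant times $\delta$ in place of $\delta$. The first change multiplies the Discrete Laplace variance by $1+O(\eta)$. Theorems 6 and 11 and Observation 10 give privacy and accuracy. Lemma 9 and (2) give the bounds on $m$ and $K$.

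Finally, write the letter $1$ with one bit and every other letter with $\lceil\log_2|\mathcal Y|\rceil+1$ bits. By Observation 10, the expected length is at most $1+Q/n$ for large enough $C$. ∎

## 5 Lower Bounds for Bounded Protocols

Fix any protocol. A *type* is a pair $(x,\tau)$ such that the randomizer outputs $\tau$ on input $x$ with positive probability. Let $\mathcal T$ be the set of types, and let $\mathbb E_b$ denote expectation over one user with input $b$.

A *linear score* is a function $w_0+\langle w,\tau\rangle$ of a user's output. The total score of all users is determined by the view. Define the score's *residual* and *energy* by
$$r(x,\tau)=x-w_0-\langle w,\tau\rangle,\qquad V=\tfrac n2\big(\mathbb E_0r^2+\mathbb E_1r^2\big).$$

### 5.1 From Arbitrary Analyzers to Linear Scores

For an $(m,K)$-protocol, let $A$ be the matrix with a column $(1,\tau)$ for each type $(x,\tau)$. A *trade* is an integer vector in $\ker A$. It describes a change in the users' types that preserves both the number of users and the view.

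A vector $g$ *conforms* to $f$ if $g_ef_e>0$ whenever $g_e\ne0$. We call $J\ge1$ a *trade bound* if every nonzero real $f\in\ker A$ has a nonzero conforming trade $g$ with $\|g\|_1\le J$.

**Lemma 12 (Short Trades).** *For an $(m,K)$-protocol:*

*(a) $(K+2)m^{K+1}$ is a trade bound.*

*(b) If every output has at most two messages outside a fixed set of $K_0$ letters, then $2(K+1)(K_0+1)\big(2(K+1)m\big)^{K_0}$ is a trade bound.*

**Theorem 13 (Linearization).** *Suppose that a protocol with trade bound $J$ has MSE at most $\alpha$, and let $\Gamma=|\mathcal T|J$. Then some linear score has $|r|\le J$ on all types and $V\le144\alpha+18\Gamma^2$.*

### 5.2 Privacy Forces Large Energy

**Lemma 14.** *In an $(\varepsilon,\delta)$-DP protocol with $n\ge L/\varepsilon^2$, every linear score with $|r|\le J$ has $V=\Omega(e^{-8\varepsilon J}L/\varepsilon^2)$.*

**Lemma 15.** *In an $(\varepsilon,\delta)$-DP protocol with $n\ge L/\varepsilon^2$ and at most two messages per user from a countable alphabet, every linear score has $V=\Omega(L/\varepsilon)$.*

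*Proof of Theorem 2.* Theorem 13 and Lemma 14 give
$$144\alpha+18\Gamma^2=\Omega\big(e^{-8\varepsilon\Gamma}L/\varepsilon^2\big).\tag{3}$$
If $\alpha\le L^{0.99}/\varepsilon^2$ and $\varepsilon\Gamma\le(\ln L)/1000$, then (3) implies $L=O(L^{0.998})$. This is false for small $\delta_0$. Hence
$$\log_2\Gamma\ge H-10\ge H/2.\tag{4}$$
Since $|\mathcal T|\le2(m+1)^K$, Lemma 12(a) lets us take $\log\Gamma=O(K\log(m+1))$. If $m\le2$, then $|\mathcal T|\le2(K+1)^2$, and Lemma 12(b) with $K_0=0$ lets us take $\Gamma\le4(K+1)^3$. ∎

*Proof of Corollary 3.* The upper bound is Theorem 1 with $\gamma=H^{-1/2}$. For the lower bound, apply Theorem 2. If $m\le2$, the cost is $\Omega(H)$. If $m\ge3$, then
$$m\log_2K\ge3\log_2K+m-3\ge3\log_2H-3\log_2\log_2(m+1)+m-O(1).$$
In both cases the cost is at least $3\log_2H-O(1)$. ∎

*Proof of Theorem 4.* A summing analyzer outputs the total of a linear score. On the all-$b$ input, its error is, up to sign, a sum of $n$ i.i.d. residuals. Its MSE is therefore at least $n\mathbb E_br^2$ for both $b$, and hence at least $V$. Apply Lemma 15. ∎

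**Remark 16.** For fixed $m$ and $K$, (3) gives MSE $\Omega_{m,K}(L/\varepsilon^2)$ for all sufficiently small $\delta$. Thus Randomized Response is optimal up to a constant factor among protocols of any fixed cost.

**Remark 17.** Suppose instead that a user sends nonempty bit strings of arbitrary lengths, totalling at most $\ell$ bits. Then $m\le\ell$ and $K<2^{\ell+1}$, so $\log|\mathcal T|=O(\ell^2)$. At most two of the strings are longer than $\ell/3$. Lemma 12(b) with $K_0<2^{\ell/3+1}$ gives $\log\Gamma=O(\ell\,2^{\ell/3})$. Under the hypotheses of Theorem 2, (4) then yields $\ell\ge3\log_2H-3\log_2\log_2H-O(1)$.

## 6 Conclusions and Open Questions

Near-central counting cannot be done with a constant number of bits in the worst case, but a quadruply logarithmic number suffices. Three questions remain.

- Does Theorem 4 hold for arbitrary analyzers? Theorem 13 and Lemma 15 give MSE $\Omega(L/\varepsilon)-O(K^6)$, which covers only small alphabets.
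- For a fixed alphabet, the necessary number of messages is $(\varepsilon^{-1}\ln L)^{\Theta(1/K)}$. What is the exact exponent?
- Our model has identical randomizers and private coins. Does the constant 3 change without these assumptions?

## A Missing Proofs from Sections 3 and 4

### A.1 Proof of Lemma 7

As a formal power series, the generating function of $Y$ is $c(s)/(1-\sigma s)$, where $c$ has nonnegative coefficients up to degree $TW$. Let $X$ be independent of $Y$, with generating function $\Phi$. Then $dY+X$ has generating function $c(s^d)\Phi(s)/(1-\sigma s^d)$. It is therefore $\rho'$-flat provided that the coefficients $h_k$ of $\Phi(s)/(1-\sigma s^d)$ satisfy $h_k\ge\rho'h_{k-1}$ for all $k\ge1$. Positive constant factors in $\Phi$ can be ignored.

**(a)** Take $d=2$ and $\Phi(s)=e^{\lambda s}$, and let $a=\lambda/\sqrt\sigma$. Then $h_k=\sigma^{k/2}C_k$, where
$$C_k=\sum_{\substack{0\le i\le k\\ i\equiv k\ (\mathrm{mod}\ 2)}}\frac{a^i}{i!},\qquad C_k-C_{k-1}=(-1)^k\sum_{i=0}^k\frac{(-a)^i}{i!}.$$
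By Taylor's theorem, the last sum is at least $e^{-a}$ for even $k$ and at most $e^{-a}$ for odd $k$. So $C_k\ge C_{k-1}$ for even $k$. For odd $k$ we have $C_{k-1}\ge1$, and so $C_k\ge C_{k-1}-e^{-a}\ge(1-e^{-a})C_{k-1}$.

**(b)** Take $d=R$ and $\Phi(s)=\exp\big(\sum_{i=1}^{R-1}(\rho s)^i/i\big)=\sum_ka_k(\rho s)^k$. Comparing with $\exp(\sum_{i\ge1}s^i/i)=1/(1-s)$ shows that $0\le a_k\le1$, and that $a_k=1$ for $k<R$. Let $q=\lfloor k/R\rfloor$. Then
$$h_k=\rho^k\sum_{j=0}^q\theta^{-j}a_{k-jR}\ge\rho^k\theta^{-q},\qquad h_{k-1}\le\rho^{k-1}\sum_{j=0}^q\theta^{-j}\le\frac{\rho^{k-1}\theta^{-q}}{1-\theta}.\qquad∎$$

### A.2 Proof of Theorem 6

**Total Rate.** The fine, middle and coarse ranges contribute at most $2/\varepsilon$, $1/\varepsilon$ and $8\eta$, respectively. The last bound uses $e^{-\varepsilon v/4}\le4/(\varepsilon v)$.

**Variance.** We have $\operatorname{Var}(Z)=2\sum_v\lambda_vv^2$. The fine range is nonempty only if $D\le\eta/\varepsilon$, so it contributes at most $\eta/\varepsilon^2$ to the sum. The coarse range contributes $O(\eta/\varepsilon^2)$, because $y^2e^{-y/4}=O(1/y)$ and $\varepsilon U\ge1/\eta$. The middle range contributes at most
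$$D^2\sum_{i\ge1}ie^{-\varepsilon Di}=\frac{D^2}{4\sinh^2(\varepsilon D/2)}\le\frac1{4\sinh^2(\varepsilon/2)}=\tfrac12\operatorname{Var}(\mathrm{DLap}(\varepsilon)).$$

**Privacy.** For a power of two $v$ with $v\le D$ or $U\le v\le W$, let $G_v=\sum_{u\ge v}(u/v)N_u$. This is integer-valued, and $G_1=G$.

*Coarse range.* We claim that $G_v$ is $\frac14e^{-\varepsilon v/2}$-flat for $U\le v\le W$. The Poisson variable $G_W$ is $\lambda_W/(TW)$-flat, and $\lambda_W/(TW)\ge e^{-\varepsilon W/2}$ by the choice of $W$. For the inductive step, $G_v=2G_{2v}+N_v$. Apply Lemma 7(a) with $\sqrt\sigma=\frac12e^{-\varepsilon v/2}$, noting that $\lambda_v/\sqrt\sigma\ge2$.

*Middle range.* Apply Lemma 7(b) to $G_U$ with $\rho=e^{-\varepsilon D}$. Here
$$\theta=4e^{-\varepsilon U/2}\le4e^{-1/(2\eta)}\le\eta^2/4\le\eta\varepsilon D/2.$$
Thus $1-\theta\ge e^{-\eta\varepsilon D}$, and $G_D$ is $e^{-(1+\eta)\varepsilon D}$-flat.

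*Fine range.* For $v<D$ we have $1-e^{-\lambda_v}\ge\exp(-2e^{-\lambda_v})\ge\exp(-4\varepsilon^2v^2)$. By Lemma 7(a), if $G_{2v}$ is $e^{-2v\kappa}$-flat with $\kappa\ge0$, then $G_v$ is $e^{-v(\kappa+4\varepsilon^2v)}$-flat. The increments $4\varepsilon^2v$ total at most $4\eta\varepsilon$. Hence $G$ is $e^{-(1+5\eta)\varepsilon}$-flat.

Let $M$ be Poisson or binomial with mean at most $8/\varepsilon$. Then
$$\Pr[M\ge T]\le e^{-T}\,\mathbb E e^M\le e^{-T+8(e-1)/\varepsilon}\le\delta.\tag{5}$$
The event $G\ge TW$ requires at least $T$ jumps, so it has probability at most $\delta$. Flatness therefore gives $\Pr[G+1\in\mathcal E]\le e^{(1+5\eta)\varepsilon}\Pr[G\in\mathcal E]+\delta$ for all $\mathcal E$. Subtracting $G'$ gives the same inequality for $Z+1$ and $Z$. The map $k\mapsto1-k$ exchanges the laws of these two variables, which gives the other direction. ∎

### A.3 Proof of Lemma 9

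**Three Messages.** Let $\mathcal Y$ consist of the nonzero numbers $v$ and $v+1$ with $v\in\pm\mathcal V$. The multiset $[v]+x[1]$ verifies (Jumps).

Every $v\in\mathcal V\setminus\{1\}$ can be written as $v'+v''$ with $v',v''\in\mathcal V$: halve a power of two, and otherwise split off $D$. Let $\mathcal F_b$ consist of $b[1]$ and the multisets
$$\begin{aligned}&[v]+[-v]+b[1]&&(v\in\pm\mathcal V),\\&[v+1]+[-v]+(1-b)[-1]&&(v\in\pm\mathcal V),\\&[v+b]+[-v']+[-v'']&&(v\in\mathcal V\setminus\{1\}).\end{aligned}$$
Each has at most three letters and value $b$. Subtracting $b[1]$ gives moves that we call $p_v$, $q_v$ and $t_v$, respectively. Then
$$\begin{aligned}s_v:=[v+1]-[v]-[1]&=q_v-p_v-(1-b)p_1,\\ [v]-[v']-[v'']&=t_v-p_{v'}-p_{v''}-b\,s_v.\end{aligned}$$
The second line uses at most six moves. By induction, $[v]-v[1]$ takes at most $6(v-1)$ moves for $v\in\mathcal V$. Passing to $-v$ takes one more move, namely $p_v$. Passing from $\pm v$ to $\pm v+1$ takes at most three more, through $s_{\pm v}$. This proves (Generation).

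**Small Alphabets.** Let $k=\lfloor K/2\rfloor$, and let $B$ be the least power of two with $B^k>W$. Then $2\le B\le2W^{1/k}$. Use the letters $\pm B^i$ with $1\le B^i\le W$, and take $m=RB$.

A power of two up to $W$ is a sum of fewer than $B$ letters. Every $v\in\mathcal V$ is a sum of fewer than $R$ such powers. This gives (Jumps).

Form $\mathcal F_b$ by adding $b[1]$ to each of $0$, $[B^i]+[-B^i]$ and $[B^{i+1}]+B[-B^i]$, whenever the letters exist. These multisets have at most $B+2\le m$ letters. The vector $[B^{i+1}]-B[B^i]$ takes $B+1$ moves. By induction, $[B^i]-B^i[1]$ takes at most $3(B^i-1)$ moves, and a negative letter takes one more. ∎

### A.4 Proof of Theorem 11

**Lemma 18.** *Let $0<\xi\le1$. Let $N$ be multinomial on $d$ cells, each with mean at least $48(\Delta/\xi)^2\ln(2d/\delta)$. If an integer vector $g$ has coordinate sum zero and $\|g\|_1\le\Delta$, then $N\approx_{\xi,\delta}N+g$.*

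*Proof.* Let $\theta=\xi/(4\Delta)$, and let $\mu_j$ be the cell means. Note that $\Delta\le\theta\mu_j$. By the Chernoff bound, with probability at least $1-\delta$ the outcome $k$ of $N$ satisfies $|k_j-\mu_j|\le\theta\mu_j$ for all $j$. For such $k$, since $g$ sums to zero,
$$\frac{\Pr[N=k]}{\Pr[N=k\pm g]}=\prod_j\frac{(k_j\pm g_j)!}{k_j!}\,\mu_j^{\mp g_j}.$$
This is a product of at most $\Delta$ numbers that lie in $[1-2\theta,1+2\theta]$ or are reciprocals of such numbers. It is therefore at most $e^{4\theta\Delta}=e^\xi$. The two signs give the two directions. ∎

Now let $\mathbf x$ and $\mathbf x'$ differ only at user 1. Let $S$ and $S'$ be the analyzer's outputs on these inputs.

**Privacy of the Sum.** Let $\mu=2\sum_v\lambda_v\le8/\varepsilon$. The counts of the signed jumps among users $2,\dots,n$ are multinomial. The corresponding counts in $Z$ are independent Poisson variables with the same means. At a count vector with total $j<T$, the ratio of the two probabilities is
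$$\frac{(n-1)^{\underline j}}{(n-1)^j}\Big(1-\frac\mu{n-1}\Big)^{n-1-j}e^\mu=e^{\pm O(T^2/n)}.$$
Together with (5), this gives $\sum_{i\ge2}z_i\approx_{\eta\varepsilon,\delta}Z$. Chaining with Theorem 6 and adding the independent variable $z_1$, we get
$$S\approx_{(1+7\eta)\varepsilon,\,O(\delta)}S'.\tag{6}$$

**Privacy Given the Sum.** Call a jump vector $\mathbf z$ *sparse* if it has at most $T$ nonzero entries. By (5), this holds with probability at least $1-\delta$. Let $\mathcal M(\mathbf x,\mathbf z)$ be the view conditioned on $\mathbf z$. We claim that for sparse $\mathbf z,\mathbf z'$ with $\sum_i(x_i+z_i)=\sum_i(x_i'+z_i')$,
$$\mathcal M(\mathbf x,\mathbf z)\approx_{\eta\varepsilon,\delta}\mathcal M(\mathbf x',\mathbf z').\tag{7}$$

Let $I$ consist of user 1 and the supports of $\mathbf z$ and $\mathbf z'$, so that $|I|\le2T+1$. Outside $I$, the two executions have the same inputs and no jumps. At least $n/3$ of these users hold a common bit $b$; call them the flooders.

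Fix the outputs of the users in $I$, separately in each execution. Fix the outputs of the other non-flooders, identically in both. It suffices to prove (7) for every such choice.

The fixed contributions to the two views differ by a vector $u$ of value zero with $\|u\|_1\le2m(2T+1)$. Hence $u=\sum_yu_y([y]-y[1])$. By (Generation), $u=\sum_{\tau\in\mathcal F_b}g_\tau\tau$ for integers $g_\tau$ that sum to zero and satisfy $\|g\|_1\le12W\|u\|_1\le\Delta$.

Let $N_\tau$ count the flooders who send $\tau$. Then $N$ is multinomial with all cell means at least $F/3$. The two views are the same function of $N$ and of $N+g$, respectively. Lemma 18 with $\xi=\eta\varepsilon$ proves (7).

**Combining the Two.** Fix an event $\mathcal E$. Let $\psi(s)$ be the maximum of $\Pr[\mathcal M(\mathbf x,\mathbf z)\in\mathcal E]$ over sparse $\mathbf z$ with $\sum_i(x_i+z_i)=s$, or zero if there is none. By (6) and then (7),
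$$\begin{aligned}\Pr\nolimits_{\mathbf x}[\mathcal E]&\le\mathbb E\psi(S)+\delta\\&\le e^{(1+7\eta)\varepsilon}\,\mathbb E\psi(S')+O(\delta)\\&\le e^{(1+8\eta)\varepsilon}\Pr\nolimits_{\mathbf x'}[\mathcal E]+O(\delta).\qquad∎\end{aligned}$$

## B Missing Proofs from Section 5

The decompositions below are the conformal decompositions of Rockafellar [Roc69]. Rounding down their coefficients is the device behind proximity theorems in integer programming [CGST86]. We prove the statements we need.

### B.1 Proof of Lemma 12

We start with a general fact. Consider an integer matrix with $d$ rows, whose columns have $\ell_1$ norm at most $\kappa$, where $\kappa\ge1$. Then every nonzero real kernel vector $f$ has a nonzero conforming integer kernel vector of $\ell_1$ norm at most $(d+1)\kappa^d$.

To see this, take a nonzero kernel vector that conforms to $f$ and has minimal support. The columns in its support have a one-dimensional kernel, since otherwise we could move along a second kernel vector until a coordinate first vanishes. So there are $j+1$ such columns, of rank $j\le d$. By Cramer's rule, the entries of a positive multiple of our vector are $j\times j$ minors, up to sign. Hadamard's inequality bounds each by $\kappa^j$.

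**(a)** Replace each column $(1,\tau)$ by $(m-\|\tau\|_1,\tau)$. This preserves the kernel. Apply the fact with $d=K+1$ and $\kappa=m$.

**(b)** Delete the $K_0$ fixed letters from each output, and pad the rest to exactly two messages with a blank letter. Each type becomes an edge of a multigraph on at most $K+1$ vertices, with loops allowed.

Let $f\in\ker A$ be nonzero. Every vertex has $f$-weighted degree zero, so it meets a positive edge if and only if it meets a negative edge. Walk along edges of alternating signs. Within $2(K+1)$ steps, some pair consisting of the current vertex and the next sign repeats. The signed edge counts of the resulting closed walk form a nonzero integer vector $h$. It conforms to $f$, has weighted degree zero at every vertex, and satisfies $\|h\|_1\le2(K+1)$.

Subtract the largest multiple of $h$ that reverses no sign, and repeat. This gives $f=\sum_ic_ih_i$ with $c_i>0$. Each $Ah_i$ is supported on the $K_0$ fixed letters and has $\ell_1$ norm at most $2(K+1)m$. Also $\sum_ic_iAh_i=0$.

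Apply the fact to the matrix with columns $Ah_i$. It yields nonnegative integers $a_i$, not all zero, with $\sum_ia_iAh_i=0$ and $\sum_ia_i\le(K_0+1)(2(K+1)m)^{K_0}$. The required trade is $\sum_ia_ih_i$, which is nonzero because all $h_i$ conform to $f$. ∎

### B.2 Proof of Theorem 13

**Lemma 19.** *Let $N$ be multinomial with $n$ trials and positive cell means $\mu_e$. If an integer vector $g$ has coordinate sum zero and $\sum_eg_e^2/\mu_e\le1/9$, then $d_{TV}(N,N+g)\le1/2$.*

*Proof.* The positive and negative parts $g^+,g^-$ have a common total $h$. By Cauchy–Schwarz, $h^2\le n/9$. Let $M$ be multinomial with $n-h$ trials and the same cell probabilities. For $u\in\{g^+,g^-\}$,
$$1+\chi^2(M+u\,\|\,N)=\frac{n^h}{n^{\underline h}}\ \mathbb E\prod_e\frac{(M_e+u_e)^{\underline{u_e}}}{\mu_e^{u_e}}.$$
Vandermonde's identity gives $(M_e+u_e)^{\underline{u_e}}=\sum_j\binom{u_e}{j}u_e^{\underline j}M_e^{\underline{u_e-j}}$. Multinomial factorial moments satisfy $\mathbb E\prod_eM_e^{\underline{k_e}}\le\prod_e\mu_e^{k_e}$. Since $\binom{u_e}{j}u_e^{\underline j}\le u_e^{2j}/j!$, the expectation above is at most $\exp(\sum_eu_e^2/\mu_e)\le e^{1/9}$. Also $n^h/n^{\underline h}\le e^{h^2/n}\le e^{1/9}$.

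Thus $\chi^2\le e^{2/9}-1<1/4$, and $d_{TV}(M+u,N)\le\frac12\sqrt{\chi^2}\le1/4$. Since $(M+g^-)+g=M+g^+$, the triangle inequality finishes the proof. ∎

Give the users i.i.d. uniform bits. The vector $N$ of type counts is then multinomial; call its means $\mu_e$. Let $\beta_e$ be the input bit of type $e$. The true sum is $\beta\cdot N$, and the view is determined by $AN$.

Choose a linear score minimizing $V=\sum_e\mu_er_e^2$. If $V=0$ there is nothing to prove. Otherwise put $f_e=\mu_er_e/(3\sqrt V)$. The normal equations say that $Af=0$. Since $\beta-r$ lies in the row space of $A$, we have $\beta\cdot g=r\cdot g$ for every $g\in\ker A$. In particular,
$$\beta\cdot f=\sqrt V/3,\qquad\sum_ef_e^2/\mu_e=1/9.$$

Starting from $f$, repeatedly subtract the largest multiple of a short conforming trade that reverses no sign. Each step shrinks the support. Hence $f=\sum_ic_ig_i$ with at most $|\mathcal T|$ terms, where $c_i>0$ and each $g_i$ is a trade conforming to $f$ with $\|g_i\|_1\le J$.

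**Residuals.** If $r_e\ne0$, then some $g_i$ is nonzero at $e$. All terms of $r\cdot g_i$ are nonnegative, so
$$|r_e|\le r\cdot g_i=\beta\cdot g_i\le J.$$

**Energy.** The trade $g=\sum_i\lfloor c_i\rfloor g_i$ satisfies $|g_e|\le|f_e|$ for all $e$, and $\beta\cdot g\ge\sqrt V/3-\Gamma$.

By Jensen's inequality, we may take the analyzer to be deterministic. It gives the same answer on the count vectors $k$ and $k+g$, whose true sums differ by $\beta\cdot g$. Its two squared errors therefore add up to at least $(\beta\cdot g)^2/2$. By Lemma 19,
$$2\alpha\ge\frac{(\beta\cdot g)^2}2\sum_k\min\{\Pr[N=k],\Pr[N=k+g]\}\ge\frac{(\beta\cdot g)^2}4.$$
Thus $\sqrt V\le3\sqrt{8\alpha}+3\Gamma$, and so $V\le144\alpha+18\Gamma^2$. ∎

### B.3 Proof of Lemma 14

Let $k=\lfloor L/(4\varepsilon)\rfloor$, so that $k\le n$ and $\varepsilon k\ge L/5$. We may assume $V\le\min\{n/32,k^2/64\}$, since otherwise $V=\Omega(L/\varepsilon^2)$. Then $|\mathbb E_br|\le\sqrt{2V/n}\le1/4$ for both $b$.

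Let $r_i$ be the residual of user $i$. The statistic $X=\sum_i(x_i-r_i+\mathbb E_0r)$ is a function of the view. On an input with $k$ ones, it has mean at least $k/2$ and variance at most $2V\le k^2/32$. By Chebyshev's inequality, $X\ge k/4$ with probability at least $1/2$.

On the all-zero input, for $\theta>0$,
$$\ln\mathbb Ee^{\theta X}\le n\,\mathbb E_0[e^{-\theta r}-1+\theta r]\le\theta^2e^{\theta J}V.$$
Take $\theta=8\varepsilon$ and put $\kappa=64\varepsilon^2e^{8\varepsilon J}V$. On this input, $\Pr[X\ge k/4]\le e^{\kappa-2\varepsilon k}$. Moreover, $\delta/\varepsilon\le\sqrt\delta\le e^{-2\varepsilon k}$.

Group privacy (1) now gives $1/2\le2e^{\kappa-\varepsilon k}$. Hence $\kappa\ge L/5-\ln4=\Omega(L)$. ∎

### B.4 Proof of Lemma 15

Let $\nu=2V/n$, so that $\mathbb E_br^2\le\nu$ for both $b$. We may assume that $\nu$ is below a sufficiently small absolute constant, since otherwise $V=\Omega(n)$.

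Pad every output to exactly two messages with a blank of weight zero. The view determines the number of blanks. Add $w_0/2$ to every weight, including the blank's. The score of an output $\{y,y'\}$ is now $w_y+w_{y'}$.

**A Bounded Statistic.** For $\omega\in\{1,2\}$, define
$$X_\omega=\sin(\omega w_y)+\sin(\omega w_{y'})=2\sin\frac{\omega(w_y+w_{y'})}2\,\cos\frac{\omega(w_y-w_{y'})}2.$$
On input 0 we have $|X_\omega|\le2|r|$. Thus $\mathbb E_0X_\omega^2\le4\nu$ and $|\mathbb E_0X_\omega|\le0.02$.

On input 1, the score lies in $[1/2,3/2]$ with probability at least $1/2$. In that case the sine factor exceeds $0.24$ for both $\omega$. Also $\max\{|\cos a|,|\cos2a|\}\ge1/2$ for every real $a$. So for some fixed $\omega$, we have $|X_\omega|\ge0.24$ with probability at least $1/4$ on input 1.

Let $X=\pm(X_\omega-\mathbb E_0X_\omega)$, with the sign chosen so that $\mathbb E_1X\ge0$. Then $|X|\le3$ and $\mathbb E_0X=0$. The positive part of $X$ satisfies $\mathbb E_1X_+\ge\frac12\mathbb E_1|X|\ge1/40$.

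**Exponential Moments.** Put $t=160\sqrt\varepsilon$. Since $e^a\ge1+a+a_+^2/2$,
$$\mathbb E_1e^{tX}\ge1+t^2/3200=1+8\varepsilon.$$
For $0\le\theta\le4t$ and an absolute constant $C_0$,
$$0\le\ln\mathbb E_0e^{\theta X}\le\tfrac12\theta^2e^{3\theta}\,\mathbb E_0X^2\le C_0\varepsilon\nu\le\varepsilon.$$

**Applying Privacy.** Let $P$ and $P'$ be the laws of the view on inputs with no ones and with a single one, respectively. The quantity $\Psi=\exp(t\sum_iX_i)$, where $X_i$ is user $i$'s copy of $X$, is a function of the view. By independence,
$$\mathbb E_{P'}\Psi-e^\varepsilon\,\mathbb E_P\Psi=(\mathbb E_0e^{tX})^{n-1}\big(\mathbb E_1e^{tX}-e^\varepsilon\,\mathbb E_0e^{tX}\big)\ge1+8\varepsilon-e^{2\varepsilon}\ge\varepsilon.$$
The measure $(P'-e^\varepsilon P)_+$ is dominated by $P'$ and has mass at most $\delta$. Hölder's inequality therefore gives
$$\varepsilon\le\delta^{3/4}\big(\mathbb E_{P'}\Psi^4\big)^{1/4}\le\delta^{3/4}\exp\big(3t+C_0\varepsilon\nu n/4\big).$$
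Since $\varepsilon\ge\sqrt\delta$ and $t\le160$, we conclude that $C_0\varepsilon V/2\ge L/4-480$. Hence $V=\Omega(L/\varepsilon)$. ∎
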